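# On generically finite active sets and nested active set iterations for Neumann control problems with interior state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear-quadratic elliptic problem in dimension $d\in\{2,3\}$ is studied. It has a bounded Neumann control on a connected boundary and a strictly feasible, non-redundant state constraint on an inner subdomain. For every continuous state bound, a Gaussian perturbation of the desired state of finite smoothness makes the active set finite almost surely. The Lagrange multiplier is then a unique finite sum of Dirac measures. For perturbations of size $\sigma\to0$ the expected number of active points is $O(|\log\sigma|^{d-1})$, and this order is sharp. If the bound and the subdomain are of class $C^3$, all active points are nondegenerate for an open and dense set of desired states of full measure. For these desired states we analyze the primal-dual active set strategy for the virtual control regularization, in function space and with bounded ratio of the two coupling parameters. Once a problem with sufficiently large penalty has been solved, one linear solve per doubling of the penalty gives geometric convergence to the unregularized solution.

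**Keywords:** optimal control, state constraints, boundary control, Lagrange multiplier, genericity, virtual control, active set strategy.

## 1. Problem formulation

The subject of this paper is the boundary control problem

$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{minimize} & J(y,u):=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Gamma)}\\[2pt]
\text{subject to} & -\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
& u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c\ \text{ in }\Omega'.
\end{array}\right.
$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with connected $C^{1,1}$ boundary $\Gamma$, and $\Omega'$ is a subdomain with $K:=\overline{\Omega'}\subset\Omega$. The data are $y_d\in L^2(\Omega)$, $y_c\in C(K)$ and numbers $\nu>0$, $u_a<u_b$. Krumbiegel and Rösch (2008) approximate (P) by means of a virtual control $v$:

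$$
(\mathrm P_\varepsilon)\quad\left\{\begin{array}{ll}
\text{minimize} & J(y,u)+\frac{\psi(\varepsilon)}2\|v\|^2_{L^2(\Omega)}\\[2pt]
\text{subject to} & -\Delta y+y=\phi(\varepsilon)v\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
& u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c-\xi(\varepsilon)v\ \text{ in }\Omega',
\end{array}\right.
$$

with $\psi,\xi>0$ and $\phi\ge0$. The case $\phi=0$ is the Moreau–Yosida penalty with parameter $\psi/\xi^2$.

Their reason for regularizing is that the multiplier of (P) is a measure (Casas, 1993), which is not unique if the constraint is active on an open set. They estimate the regularization error. They also report that a nested primal-dual active set strategy needs only a few steps for each new value of $\varepsilon$. This leaves two questions. What do the active set and the multiplier of (P) normally look like? And can the number of steps per value of $\varepsilon$ stay bounded as $\varepsilon\to0$? Under a Slater condition and for a non-redundant constraint, we obtain the following answers.

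- For almost every $y_d$, with respect to the Gaussian measures of Section 3, the active set is finite and the multiplier is unique. No regularity of $\Omega'$ and only continuity of $y_c$ is needed. The expected number of active points obeys a sharp logarithmic bound (Theorem 1 and Section 3.4).
- If $y_c$ and $\Omega'$ are of class $C^3$, then strict complementarity and nondegenerate contact hold on an open and dense set of full measure (Theorem 2).
- For such $y_d$ and bounded $\phi/\xi$, start from the solution of $(\mathrm P_\varepsilon)$ for a sufficiently large $\psi/\xi^2$. Then one active set step per doubling of $\psi/\xi^2$ suffices, and (P) is solved to accuracy $\mathrm{tol}$ with $O(|\log\mathrm{tol}|)$ further linear systems (Theorem 3).

Distributed control behaves differently. There, Casas, Mateos and Vexler (2014) show for regular bounds that the multiplier lies in $H^{-1}$, which excludes Dirac measures. For finitely many control parameters, a finite nondegenerate active set is a customary hypothesis, see Merino, Neitzel and Tröltzsch (2010). Genericity results for finitely many variables are given by Jongen and Zwier (1985) and by Drusvyatskiy and Lewis (2011). In (P) the control space has infinite dimension, so Carathéodory's theorem gives no bound on the number of atoms.

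The closest counting results known to us come from statistics. Polyanskiy and Wu (2020) use complex analysis to bound logarithmically the number of atoms of one-dimensional maximum likelihood mixtures. Jiang (2026) obtains polylogarithmic bounds for randomly reweighted finite samples from a change of variables and a low effective dimension. Our Lemmas 4 and 5 combine the same two ingredients, with a change of variables modelled on the local Steiner formula (Schneider, 2014). In addition, we have to handle infinite-dimensional data, control bounds, and active points that carry no mass.

For fixed regularization, the active set strategy is a locally superlinear semismooth Newton method (Hintermüller, Ito and Kunisch, 2003), but this theory gives no convergence radius in terms of $\varepsilon$. Path-following schemes were developed by Hintermüller and Kunisch (2006). Hintermüller, Schiela and Wollner (2014) estimate the length of the path and relate the constraint violation to the geometry of the contact. Their scaling reappears in Section 4. For the growth of iteration counts without regularization, see Papadopoulos and Hintermüller (2026). We are not aware of an earlier bound on the number of active set steps for (P) that is uniform in $\varepsilon$.

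Section 2 collects properties of the state equation and of the optimality system. Section 3 treats the active set, and Section 4 the nested strategy.

## 2. Optimality conditions and interior regularity

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the products and norms of $L^2(\Omega)$ and $L^2(\Gamma)$, and $c,C$ for generic positive constants. Let $Su$ be the solution of the state equation of (P). Functions of this form are called *states*. Let $Rf$ solve $-\Delta y+y=f$, $\partial_ny=0$. The operator $R$ is positive and self-adjoint. It maps $L^2(\Omega)$ into $H^2(\Omega)$ (Grisvard, 1985), hence compactly into $C(\bar\Omega)$, and $S^*f=(Rf)|_\Gamma$. We set
$$a(u,h):=(Su,Sh)+\nu(u,h).$$
The next assumption holds throughout the paper.

**Assumption 1** There are $\tau>0$ and a control $\hat u$ with $u_a\le\hat u\le u_b$ and $S\hat u\ge y_c+\tau$ on $K$. Moreover, $Su_a(x^0)<y_c(x^0)$ for some $x^0\in K$.

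If the second condition fails, then by the comparison principle every control within the bounds satisfies the state constraint.

**Lemma 1** *(i) There are functions $k_x\in C_c^\infty(\Omega)$, depending smoothly on $x$ in a compact neighborhood $K'\subset\Omega$ of $K$, such that $y(x)=(k_x,y)$ for all states $y$. Moreover,*
$$\|Sh\|_{C^3(K')}\le C\|h\|_{L^1(\Gamma)}.\tag{1}$$
*(ii) For every $s\in\mathbb N$ there are $f_j\in C_c^\infty(\Omega)$ with $\|f_j\|_{H^s}\le1$ and numbers $\lambda_j(x)$ such that, for all states $y$ and all $x\in K$,*
$$y(x)=\sum_{j\ge1}\lambda_j(x)(f_j,y),\qquad|\lambda_j(x)|\le b_j:=C\exp(-cj^{1/(d-1)}).\tag{2}$$

*Proof.* On a ball $B(z,4\varrho)\subset\Omega$, a state has an expansion $y(z+r\omega)=\sum y_{lm}\iota_l(r)Y_{lm}(\omega)$ in orthonormal spherical harmonics, where
$$\iota_l(r)=r^l\sum_{k\ge0}\frac{(r^2/4)^k}{k!\,(l+d/2)_k}.$$
In particular, its spherical mean is $\iota_0(r)y(z)$. So we can take for $k_x$ the translates of a suitably normalized radial bump function. Estimate (1) follows by differentiating $Sh(x)=(S^*k_x,h)$.

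For (ii), choose $0\le\chi\in C_c^\infty(2\varrho,3\varrho)$ with $\int\chi r^{d-1}dr=1$. Then $(\chi Y_{lm},y)=\beta_ly_{lm}$ with $\beta_l=\int\chi\iota_lr^{d-1}dr\ge\iota_l(2\varrho)$. Hence $\iota_l(r)/\beta_l\le2^{-l}$ for $r\le\varrho$. The norms $\|Y_{lm}\|_\infty$ and $\|\chi Y_{lm}\|_{H^s}$ grow polynomially in $l$, and there are $O((1+l)^{d-1})$ harmonics of degree at most $l$. We cover $K$ by finitely many balls $B(z,\varrho)$, assign each $x$ to one of them, and order the normalized functions $\chi Y_{lm}$ of all these balls by degree. This gives (2). ∎

Let $\mathsf jy(x)\in\mathbb R^D$ consist of $y(x)$, $\nabla y(x)$ and the trace-free part of $\nabla^2y(x)$. For a state it determines the whole Hessian, because $\Delta y=y$. The next lemma is a standard consequence of unique continuation, compare Bal and Courdurier (2013). Functions on subsets of $\Gamma$ are extended by zero.

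**Lemma 2** *Let $\Gamma_0\subset\Gamma$ be open and nonempty, and let $z_1,\dots,z_n\in\Omega$ be distinct. Then $h\mapsto(\mathsf jSh(z_i))_{i\le n}$ maps $L^2(\Gamma_0)$ onto $\mathbb R^{nD}$.*

*Proof.* Otherwise some $\Lambda=\sum P_i(\partial)\delta_{z_i}\ne0$ annihilates all these states, where the polynomials $P_i$ have degree at most two and trace-free quadratic part. Let $p$ solve $-\Delta p+p=\Lambda$, $\partial_np=0$. It is of class $H^2$ near $\Gamma$, and Green's formula gives $\langle\Lambda,Sh\rangle=(p|_\Gamma,h)$. So both Cauchy data of $p$ vanish on $\Gamma_0$.

The extension of $p$ by zero across $\Gamma_0$ is locally a solution and hence analytic. Therefore $p=0$ in $\Omega\setminus\{z_1,\dots,z_n\}$. It follows that $p=\sum Q_i(\partial)\delta_{z_i}$ with $P_i(X)=(1-|X|^2)Q_i(X)$. The degree forces $Q_i$ to be constant, and the trace condition forces $Q_i=0$. This is a contradiction. ∎

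For a closed set $F$ with $x^0\in F\subset K$, let $(\mathrm P_F)$ be the problem in which $y\ge y_c$ is imposed only on $F$. Thus $(\mathrm P_K)=(\mathrm P)$. By the Slater condition, its unique solution $u$ is characterized by the existence of a measure $\mu$ with
$$
\begin{gathered}
u=\Pi_{[u_a,u_b]}(q),\qquad\nu q=S^*\Big(y_d+\int k_x\,d\mu(x)-Su\Big),\\
Su\ge y_c\ \text{on }F,\qquad\mu\ge0,\qquad\operatorname{supp}\mu\subset\{x\in F:Su(x)=y_c(x)\},
\end{gathered}\tag{3}
$$
see Casas (1993). For $F=K$ we write $\bar u,\bar y,\bar q,\bar\mu$.

**Lemma 3** *(i) We have $\mu(F)\le C(1+\|y_d\|)$. For bounded $y_d$, the functions $q$ and $u$ stay in a compact subset of $C(\Gamma)$. Both statements are uniform in $F$. The solutions for two desired states satisfy*
$$a(u-u',u-u')\le(y_d-y_d',Su-Su').\tag{4}$$
*(ii) If $u_a<u<u_b$ on an open set $\Gamma_0\subset\Gamma$, then*
$$a(u,h)=(y_d,Sh)+\int Sh\,d\mu\qquad\forall h\in L^2(\Gamma_0).\tag{5}$$
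*If the state constraint is active somewhere, then $u_a<u<u_b$ on the closure of some nonempty open $\Gamma_0$. If it is active at only finitely many points, then $\mu$ is unique.*

*Proof.* Testing the variational inequality in (3) with $\hat u$ yields $\tau\mu(F)\le a(u,\hat u-u)-(y_d,S(\hat u-u))$. Compactness follows from that of $S^*:L^2(\Omega)\to C(\Gamma)$. Adding the variational inequalities over the common feasible set gives (4). Identity (5) is immediate from (3).

If the continuous function $u$ takes only the values $u_a$ and $u_b$, it is constant, because $\Gamma$ is connected. The constant $u_a$ is infeasible, and $Su_b\ge y_c+\tau$ has no active point. This proves the existence of $\Gamma_0$. Uniqueness follows from (5) and Lemma 2. ∎

## 3. Finiteness of the active set

We define
$$\mathcal C(y_d):=\{x\in K:\bar y(x)=y_c(x)\},\qquad N(y_d):=\#\mathcal C(y_d)\in\mathbb N_0\cup\{\infty\}.$$
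The sets $\{N\ge n\}$ are countable unions of closed sets, hence measurable. Probabilities refer to the following model.

**Assumption 2** We have $y_d=y_0+\sigma\zeta$ with arbitrary $y_0\in L^2(\Omega)$ and $0<\sigma\le1$. Here $\zeta$ is a centered Gaussian variable in $L^2(\Omega)$, and $H^s_0(\Omega)$ is continuously embedded in its Cameron–Martin space $\mathcal H$ for some $s\in\mathbb N$.

For instance, the covariance operator $R^s$ is admissible for every integer $s\ge2$. We use three standard facts (Bogachev, 1998). The law of $\zeta$ has full support, since $\mathcal H$ is dense. We have $\mathbb P(\|\zeta\|>t)\le Ce^{-ct^2}$. Finally, for each finite-dimensional $V\subset\mathcal H$, the variable $\zeta$ is the sum of a standard normal vector in $(V,|\cdot|_{\mathcal H})$ and an independent remainder.

### 3.1. Auxiliary results for finitely many constraints

For finite $F$, let $N_F(y_d)$ be the number of atoms of the multiplier of $(\mathrm P_F)$. This multiplier is unique and locally bounded, so it depends continuously on $y_d$.

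**Lemma 4** *Let $F$ be finite. For $x\in F$ let $\tilde k_x\in L^2(\Omega)$ satisfy $(\tilde k_x,y)=y(x)$ for all states $y$. Let $V\subset L^2(\Omega)$ be a finite-dimensional space containing these functions, and fix $y^*\in L^2(\Omega)$. For $g\in V$ put $X(g):=\sum_x\mu(\{x\})\tilde k_x$, where $\mu$ is the multiplier for $y_d=y^*+g$. Then for all $t\ge0$ and all Borel functions $\pi\ge0$,*
$$\int_V(1+t)^{N_F(y^*+g)}\,\pi(g-tX(g))\,dg=\int_V\pi(g)\,dg.\tag{6}$$

*Proof.* For $I\subset F$ let $Z_I$ be the set of all $g$ with $\operatorname{supp}\mu=I$. These sets partition $V$, so it suffices to prove (6) with both integrals taken over $Z_I$. This is trivial for $I=\emptyset$. Otherwise let $V_I=\operatorname{span}\{\tilde k_x:x\in I\}$, which has dimension $\#I$ by Lemma 2. For $g\in Z_I$ and $g^*=g+X(g)$ we claim
$$Z_I\cap(g+V_I)=\Big\{g^*-\sum_{x\in I}\beta_x\tilde k_x:\ \text{all }\beta_x>0\Big\}.$$
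For a point of the right-hand side, (3) holds with the same control and the multiplier $\sum\beta_x\delta_x$. Conversely, let $g'$ belong to the left-hand side. Both states equal $y_c$ on $I$, so (4) shows that the controls coincide. By (5), the element $g'+X(g')-g^*$ of $V_I$ is orthogonal to $S(L^2(\Gamma_0))$. It vanishes by Lemma 2, which proves the claim.

Thus every nonempty section of $Z_I$ parallel to $V_I$ is a cone. On it, $g\mapsto g-tX(g)$ is the dilation by $1+t$ about the vertex. Substitution on each section and Fubini's theorem finish the proof. ∎

By (2), the vector $X(g)$ is very close to a space of small dimension. Together with the expansion factor in (6), this limits the number of atoms.

**Lemma 5** *Under Assumption 2 there are $c,C>0$, independent of $\sigma$, $n\ge1$ and the finite set $F$, such that*
$$\mathbb P(N_F\ge n)\le\Big(\frac C\sigma\exp\big(-cn^{1/(d-1)}\big)\Big)^n.$$

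*Proof.* After rescaling we have $|f_j|_{\mathcal H}\le1$ in (2). We use $\tilde k_x=\sum_j\lambda_j(x)f_j\in\mathcal H$ and set $l=\lfloor n/2\rfloor$, $\omega_l=\sum_{j>l}b_j$. Let $V'=\operatorname{span}\{f_1,\dots,f_l\}$ and $V=V'+\operatorname{span}\{\tilde k_x:x\in F\}$. Let $V''$ be the $\mathcal H$-orthogonal complement of $V'$ in $V$. Write $\zeta=Z+Z^\perp$, where $Z=Z'+Z''$ is standard normal in $V'\oplus V''$ and independent of $Z^\perp$.

The variable
$$Y:=\omega_l^{-1}\sum_{j>l}b_j|\langle Z'',f_j\rangle_{\mathcal H}|$$
is a convex combination of moduli of centered normal variables of variance at most one. Jensen's inequality gives $\mathbb Ee^{Y^2/4}\le\sqrt2$. So the event $G=\{Y\le n,\ \|\zeta\|\le n\}$ fails with probability at most $Ce^{-cn^2}$. On $G$, Lemma 3 gives $\mu(F)\le M:=Cn$.

Put $t=\sigma/(M\omega_l)$ and $L=2\omega_0/\omega_l\ge2$. We apply Lemma 4 with $y^*=y_0+\sigma Z^\perp$ and $g=\sigma Z$, and we write $T=T'+T''=tX(g)/\sigma$. On $G$ we have
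$$|T'|_{\mathcal H}\le L/2,\qquad|T''|_{\mathcal H}\le1,\qquad|\langle Z'',T''\rangle_{\mathcal H}|\le Y\le n.$$
Let $\varphi$ be the standard normal density on $V$. Let $\pi$ be the centered normal density with variance $L^2$ on $V'$ and variance $1$ on $V''$. On $G$,
$$\frac{\pi(Z-T)}{\varphi(Z)}\ge L^{-l}\exp\Big(\frac{|Z'|_{\mathcal H}^2}2-\frac{|Z'|_{\mathcal H}^2+|T'|_{\mathcal H}^2}{L^2}-n-\frac12\Big)\ge L^{-l}e^{-n-1}.$$
Identity (6), used conditionally on $Z^\perp$, says that $\mathbb E[(1+t)^{N_F}\pi(Z-T)/\varphi(Z)]=1$. Hence
$$\mathbb P(\{N_F\ge n\}\cap G)\le t^{-n}L^le^{n+1}=e^{n+1}(M/\sigma)^n(2\omega_0)^l\omega_l^{\,n-l}.$$
Now $\omega_l\le C\exp(-cn^{1/(d-1)})$ and $n-l\ge n/2$. The factor $M=Cn$ is absorbed by decreasing $c$. The probability of the complement of $G$ obeys the asserted bound as well, because $1+1/(d-1)\le2$. ∎

### 3.2. Estimates for the number of active points

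Let $F_\ell$ be increasing finite sets that contain $x^0$ and have dense union in $K$. Let $u_\ell(y_d)$ be the corresponding solutions. Their accumulation points are feasible for (P) and cost no more than $\bar u$. Together with Lemma 3(i), this shows
$$u_\ell(y_d)\to\bar u(y^*)\ \text{ in }C(\Gamma)\qquad\text{as }\ell\to\infty,\ y_d\to y^*.\tag{7}$$
For individual data, new active points can appear in the limit. The next lemma excludes this in probability.

**Lemma 6** *Under Assumption 2, $\mathbb P(N\ge n,\ N_{F_\ell}<n)\to0$ as $\ell\to\infty$, for every $n\ge1$.*

*Proof.* Fix $\epsilon>0$. Consider a desired state $y^*$ and distinct points $z_1,\dots,z_n\in\mathcal C(y^*)$. By Lemma 3 and (7), there are a nonempty open $\Gamma_0$ and an open neighborhood $\mathcal U$ of $y^*$ such that $u_a<u_\ell(y_d)<u_b$ on $\Gamma_0$ for all $y_d\in\mathcal U$ and all large $\ell$. For given $y_d$ define
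$$\Psi_\ell:\mathbb R^n\to\mathbb R^n,\qquad\Psi_\ell(t)_i:=\Big(Su_\ell\big(y_d+\textstyle\sum_jt_jk_{z_j}\big)\Big)(z_i),$$
and define $\Psi$ in the same way with $\bar u$. By (4) these maps are monotone and uniformly Lipschitz, and $\Psi_\ell\to\Psi$ locally uniformly.

Put $\Theta_\ell(y_d)=\operatorname{div}\Psi_\ell(0)$ and $\Theta(y_d)=\operatorname{div}\Psi(0)$. The conditional law of $y_d$ along $\operatorname{span}\{k_{z_j}\}$ has a density. So these quantities exist almost surely, and they are nonnegative and uniformly bounded. On each section the divergences converge weakly-$*$ in $L^\infty$. Consequently,
$$\mathbb E[1_B\Theta_\ell]\to\mathbb E[1_B\Theta]\qquad\text{for every Borel set }B.\tag{8}$$

First we show that $\Theta_\ell\ge c_0>0$ almost surely on $\mathcal U\cap\{N_{F_\ell}<n\}$, with $c_0$ independent of large $\ell$. By Lemma 2 there are $h_i\in L^2(\Gamma_0)$ with $Sh_i(z_j)=\delta_{ij}$. Let $I$ be the support of the multiplier of $(\mathrm P_{F_\ell})$ at $y_d$. Almost surely, $t=0$ is a point of differentiability of $\Psi_\ell$ and a density point of the set of those $t$ for which the support equals $I$. Since $\#I<n$, there is $h=\sum\beta_ih_i$ with $|\beta|=1$ and $Sh=0$ on $I$. For small $t$ in the set just mentioned, let $e$ be the change of the control. Then (5) gives $a(e,h)=t\cdot\beta$, and (4) yields
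$$c_0(t\cdot\beta)^2\le a(e,e)\le t\cdot(\Psi_\ell(t)-\Psi_\ell(0)),$$
where $c_0$ depends only on the $h_i$. By density we can let $t\to0$ with $t/|t|\to\beta$, and we find $\beta^\top\Psi_\ell'(0)\beta\ge c_0$. Monotonicity then implies $\Theta_\ell\ge c_0$.

Next, let $B_0$ be the set of $y_d\in\mathcal U$ that have active points $x_i$ with $|x_i-z_i|\le\varrho$ for all $i$. By (3), $\bar u(y_d-tk_{x_i})=\bar u(y_d)$ for $t\ge0$. Since $\|k_{x_i}-k_{z_i}\|\le C\varrho$, Lipschitz continuity gives $\Theta\le C\varrho$ almost surely on $B_0$. We choose $\varrho$ with $C\varrho\le\epsilon c_0$. Then (8) shows
$$\limsup_{\ell\to\infty}\mathbb P(B\cap\{N_{F_\ell}<n\})\le\epsilon\,\mathbb P(B)\qquad\text{for all Borel sets }B\subset B_0.$$
The tuples $(y^*,z_1,\dots,z_n)$ form a separable metric space. Hence countably many sets $B_0$ cover $\{N\ge n\}$. Making them disjoint and summing, we obtain $\limsup_\ell\mathbb P(N\ge n,\ N_{F_\ell}<n)\le\epsilon$. ∎

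**Theorem 1** *Let Assumptions 1 and 2 hold. Almost surely, the active set of (P) is finite and the multiplier is a unique finite sum of Dirac measures. With constants independent of $\sigma$ and $n\ge1$,*
$$\mathbb P(N\ge n)\le\Big(\frac C\sigma\exp\big(-cn^{1/(d-1)}\big)\Big)^n,\qquad\mathbb EN\le C(1+|\log\sigma|)^{d-1}.$$

*Proof.* Lemma 6 gives $\mathbb P(N\ge n)\le\liminf_\ell\mathbb P(N_{F_\ell}\ge n)$, so the first estimate follows from Lemma 5. Its right-hand side is at most $2^{-n}$ for $n\ge C(1+|\log\sigma|)^{d-1}$. Summation gives the second estimate, and thus finiteness. Uniqueness follows from Lemma 3. ∎

### 3.3. Results in the smooth case

**Assumption 3** The domain $\Omega'$ is of class $C^3$, and $y_c$ is of class $C^3$ near $K$.

We write $w_u:=y_c-Su$ and $\bar w:=w_{\bar u}\le0$, and we denote the outer normal of $\Omega'$ by $\mathbf n$. We call $y_d$ *nondegenerate* if $\mathcal C(y_d)=\{x_1,\dots,x_n\}$ is finite, $\bar\mu=\sum m_i\delta_{x_i}$ with all $m_i>0$, and each $x_i$ satisfies one of the following conditions:

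- $x_i\in\Omega'$, and $-\nabla^2\bar w(x_i)$ is positive definite;
- $x_i\in\partial\Omega'$, $\partial_{\mathbf n}\bar w(x_i)>0$, and the Hessian of $-\bar w|_{\partial\Omega'}$ at $x_i$ is positive definite.

Let $G_i$ be the inverse of the respective Hessian. In the second case it is extended by zero in the normal direction.

For nondegenerate $y_d$, fix small disjoint balls $B_i$ around the $x_i$. Let $\|u-\bar u\|$ be small. Then $w_u\le-c$ on $K\setminus\bigcup B_i$. By (1) and the implicit function theorem, $w_u$ has a unique maximizer $x_i(u)$ on $K\cap B_i$, and it satisfies the same one of the two conditions. Denoting the maximum by $r_i(u)$, we have
$$
\begin{aligned}
&w_u(x)\le r_i(u)-c|x-x_i(u)|^2\quad\text{on }K\cap B_i,\\
&x_i(u)=x_i-G_i\nabla S(u-\bar u)(x_i)+O(\|u-\bar u\|^2),\\
&r_i(u)=-S(u-\bar u)(x_i)+O(\|u-\bar u\|^2).
\end{aligned}\tag{9}
$$

**Theorem 2** *Let Assumptions 1 and 3 hold. The nondegenerate desired states form an open and dense subset of $L^2(\Omega)$. It has probability one for every law as in Assumption 2.*

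*Proof.* Let $y_d$ be nondegenerate and $y_d'\to y_d$. The active points for $y_d'$ are among the $x_i(\bar u')$. The multipliers are bounded, and by uniqueness they converge weakly-$*$ to $\bar\mu$. So eventually each $x_i(\bar u')$ carries positive mass. This proves openness. Density follows once full probability is shown.

By Theorem 1 and the covering argument of Lemma 6, it suffices to treat the following situation. We have $N(y_d)=n\ge1$, and $y_d$ lies in a bounded set on which $u_a<\bar u<u_b$ holds on a fixed $\Gamma_0$. The active points satisfy $|x_i-z_i|\le\varrho$ for fixed distinct $z_i$, where $\varrho$ may be chosen small in terms of the other fixed objects. Let $B$ be the Borel set of degenerate $y_d$ of this kind.

Let $W\subset C_c^\infty(\Omega)$ be spanned by the derivatives of $k_x$ that represent the components of $\mathsf jy(z_i)$, $i\le n$. By Lemma 2, $\dim W=nD$. We show that every section of $B$ parallel to $W$ is a Lebesgue null set. This implies $\mathbb P(B)=0$.

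To $y_d\in B$ we assign $L=(L_1,\dots,L_n)$ with $L_i=(x_i,m_i,\mathsf j\bar y(x_i))$. Let $y_d,y_d'\in B$ with $g=y_d-y_d'\in W$, and put $e=\bar u-\bar u'$. By Lemma 2, $\|S^*g\|_{L^2(\Gamma_0)}$ is a norm on $W$. Hence (5) gives
$$\|g\|\le C(\|e\|+|L-L'|).$$
On the other hand, (4) and (1) give
$$\nu\|e\|^2\le C\|g\|\sum_i|\mathsf jSe(z_i)|\le C\|g\|\big(\varrho\|e\|+|L-L'|\big).$$
For small $\varrho$ these inequalities imply $\|g\|\le C|L-L'|$. So on each section $y_d$ is a Lipschitz function of $L$. It remains to show that the occurring $L$ have $nD$-dimensional Hausdorff measure zero.

An active point $x$ maximizes $\bar w$ over $K$. Let $m$ be its mass and $Q$ the trace-free part of $\nabla^2\bar y(x)$. There are two cases.

*Case 1:* $\nabla\bar w(x)=0$. Then $L_i=(x,m,y_c(x),\nabla y_c(x),Q)$ is a locally Lipschitz function of the $D$ parameters $(x,m,Q)$. Degeneracy means that $m=0$, or $x\in\partial\Omega'$, or
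$$\det\big(Q+\tfrac1dy_c(x)I-\nabla^2y_c(x)\big)=0.$$

*Case 2:* $x\in\partial\Omega'$ and $\nabla\bar w(x)=\beta\mathbf n(x)$ with $\beta>0$. In charts of $\partial\Omega'$, $L_i$ is a locally Lipschitz function of the $D$ parameters $(x,\beta,m,Q)$. Degeneracy means that $m=0$ or $\det(Q_T+M(x,\beta))=0$. Here $Q_T$ is the restriction of the form $Q$ to the tangent space, and $M$ does not depend on $Q$.

Neither $\det Q$ nor $\det Q_T$ vanishes identically on trace-free symmetric matrices. So both determinants are nonzero polynomials in $Q$, and the degenerate parameters form a null set in $\mathbb R^D$. Therefore $L$ lies in finitely many locally Lipschitz images of null sets of $\mathbb R^{nD}$. ∎

### 3.4. Example

We show that exceptional data exist and that the exponent $d-1$ in Theorem 1 cannot be lowered. Let $\Omega=B(0,1)$, $\Omega'=B(0,1/2)$, $y_c=0$, $u_a<0<u_b$ and $y_0\equiv-1$. Let $\omega$ be the normalized surface measure of $\partial\Omega'$. By the mean value property there are $c_0,c_1>0$ with
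$$\int_\Omega y\,dx=c_0\int y\,d\omega=c_1y(0)\qquad\text{for all states }y.$$
So for $y_d=y_0$ we have $\bar u=0$ and $\mathcal C=K$, and both $c_0\omega$ and $c_1\delta_0$ are multipliers.

We claim that, for small $\sigma$, *every* $y_d$ with $\|y_d-y_0\|\le\sigma$ satisfies
$$N(y_d)\ge c|\log\sigma|^{d-1}.\tag{10}$$
We may assume $N<\infty$. Then $\mathcal C\subset\partial\Omega'$ by the strong maximum principle. By Lemma 3, $\|\bar u\|\le C\sigma$ and the control bounds are inactive. Hence (5) gives
$$\Big|\int Sh\,d\bar\mu-c_0\int Sh\,d\omega\Big|\le C\sigma\|h\|\qquad\forall h\in L^2(\Gamma).$$
Let $l=\lfloor N^{1/(d-1)}\rfloor$. The spherical polynomials of degree at most $l$ have dimension at least $(l+1)^{d-1}>N$. So one of them, $P$, vanishes on $\mathcal C$ and has $\int P^2d\omega=1$. It satisfies $\|P^2\|_{L^2(\omega)}\le\|P\|_\infty\le C(l+1)$. Since $\iota_k'(1)/\iota_k(1/2)\le C(k+1)2^k$, there is $h$ with $Sh=P^2$ on $\partial\Omega'$ and $\|h\|\le C(l+1)^24^l$. Thus $c_0\le C\sigma(l+1)^24^l$, which proves (10). In particular, $\mathbb EN\ge c|\log\sigma|^{d-1}$ under Assumption 2 for small $\sigma$.

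## 4. The nested active set strategy

In this section Assumptions 1 and 3 hold, and $y_d$ is nondegenerate with $n\ge1$ active points. (For $n=0$ the state constraint can be dropped from (P).) We set
$$\gamma:=\psi/\xi^2,\qquad\rho:=\phi/\xi,$$
and we assume $0\le\rho\le\bar\rho$ for a fixed $\bar\rho$. Constants may depend on the data and on $\bar\rho$, but not on $\gamma$ or $\rho$. Let
$$\alpha_i:=\begin{cases}(d+2)/2,&x_i\in\Omega',\\(d+3)/2,&x_i\in\partial\Omega',\end{cases}\qquad\alpha:=\max_i\alpha_i,\qquad\eta:=\gamma^{-1/\alpha}.$$
Note that $2\le\alpha_i\le\alpha\le3$.

Given $\mathcal A\subset K$ and a partition $\Gamma=\mathcal A_-\cup\mathcal A_+\cup\mathcal I$, one step of the method solves the linear system
$$
\begin{gathered}
y=Su+\phi Rv,\qquad p=R(y-y_d-\mu),\qquad\phi p+\psi v=\xi\mu,\\
u=u_a\ \text{on }\mathcal A_-,\qquad u=u_b\ \text{on }\mathcal A_+,\qquad u=q:=-p|_\Gamma/\nu\ \text{on }\mathcal I,\\
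y+\xi v=y_c\ \text{on }\mathcal A,\qquad\mu=0\ \text{on }\Omega\setminus\mathcal A.
\end{gathered}\tag{11}
$$
This is the optimality system of a strongly convex problem with equality constraints. Since $\xi+\phi R$ is invertible on $L^2(\Omega)$, it has a unique solution with $\mu\in L^2(\Omega)$. With $z:=\xi v$ and $\theta:=\rho p/\gamma-\rho Rz$ we obtain
$$y=Su+\rho Rz,\qquad\gamma z=\mu-\rho p,\qquad\mu=\gamma(w_u+\theta)\ \text{ on }\mathcal A.\tag{12}$$
The sets for the next step are generated by the triple $(u,q,\theta)$:
$$\mathcal A_-=\{q<u_a\},\qquad\mathcal A_+=\{q>u_b\},\qquad\mathcal A=\{x\in K:w_u+\theta>0\}.\tag{13}$$

**Algorithm:**

1. Solve $(\mathrm P_\varepsilon)$ for $\varepsilon=\varepsilon_0$. This gives $(u_0,q_0,\theta_0)$. Set $k=0$.
2. Form the sets (13) from $(u_k,q_k,\theta_k)$.
3. Solve (11) once, with the parameters for $\varepsilon_{k+1}$. This gives $(u_{k+1},q_{k+1},\theta_{k+1})$. Increase $k$ and return to step 2.

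**Remark 1** The set $\mathcal A$ in (13) equals the set $\{\xi v+y-\mu<y_c\}$ of Krumbiegel and Rösch (2008). For $\mathcal A_\pm$ they use $u+\nu(q-u)$ in place of $q$. Both rules agree when consecutive functions $q$ differ uniformly by less than $(u_b-u_a)/\max\{1,\nu\}$. This is the case in Theorem 3 below if $\gamma_*$ is large enough.

### 4.1. Auxiliary results

From (11) and (12) we have $\|p\|_\infty\le C(1+\|u\|+\|Rz\|_\infty)+\|R\mu\|_\infty$ and $\gamma Rz=R\mu-\rho Rp$. For large $\gamma$ this gives
$$\vartheta:=\|\theta\|_\infty+\|Rz\|_\infty\le C\gamma^{-1}(1+\|u\|+\|R\mu\|_\infty).\tag{14}$$
Here $\|R\mu\|_\infty\le C\|\mu\|$. Since $R:L^2(\Omega)\to C(\bar\Omega)$ is compact, we even have $\|R\mu\|_\infty=o(1)\|\mu\|$ as $|\mathcal A|\to0$.

The next lemma describes the components of $\mathcal A$.

**Lemma 7** *There are $c_i>0$ such that, as $u\to\bar u$ and the number $t$ tends to zero,*
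$$\int_{K\cap B_i}(w_u+t)_+=(c_i+o(1))\,(r_i(u)+t)_+^{\alpha_i}.\tag{15}$$
*Let $r=r_i(u)>0$, $x^*=x_i(u)$ and $A=\{x\in K\cap B_i:w_u+\theta>0\}$ with continuous $\theta$. As $\|u-\bar u\|+\|\theta\|_\infty/r\to0$, we have $|x-x^*|^2+|w_u|\le Cr$ on $A$, and*
$$
\begin{gathered}
|A|=(\alpha_ic_i+o(1))r^{\alpha_i-1},\qquad\int_Aw_u=(c_i+o(1))r^{\alpha_i},\\
\int_A(x-x^*)(x-x^*)^\top=(c_iG_i+o(1))r^{\alpha_i},\\
r\Big|\int_A(x-x^*)\Big|+\Big|\int_Aw_u\,(x-x^*)\Big|\le Cr^{\alpha_i}\Big(r+\frac{\|\theta\|_\infty}{\sqrt r}\Big).
\end{gathered}
$$

*Proof.* At an interior point put $s=x-x^*$ and $Q=\frac12s^\top H_us$, where $H_u=-\nabla^2w_u(x^*)$. At a boundary point write $\partial\Omega'$ as a graph over its tangent space at $x_i$. Let $s$ be the tangential coordinate centered at $x^*$, and let $s'\ge0$ be the height above the graph. These coordinates preserve volume. In this case put $Q=\frac12s^\top H_us+\beta_us'$, where $H_u$ and $\beta_u>0$ are the corresponding derivatives of $-w_u$ at $x^*$. In both cases
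$$w_u=r_i(u)-Q+O(Q^{3/2}),\qquad x-x^*=T_us+O(Q),$$
with a linear map $T_u$ such that $T_uH_u^{-1}T_u^\top\to G_i$. Since $B_i$ is small, the first remainder is at most $Q/2$ in modulus.

By scaling, $|\{Q<r\}|=\alpha_ic_i(u)r^{\alpha_i-1}$ and $\int(r-Q)_+=c_i(u)r^{\alpha_i}$ for small $r>0$, where $c_i(u)\to c_i>0$. This gives (15). Integration by parts in $s$ yields $\int_{\{Q<r\}}ss^\top=H_u^{-1}\int(r-Q)_+$. By symmetry, $s$ and $(r-Q)s$ have integral zero over $\{Q<r\}$. Finally, $A$ lies between the sets $\{Q<(1\pm\epsilon)r\}$ with $\epsilon=C(\sqrt r+\|\theta\|_\infty/r)$. So it differs from $\{Q<r\}$ by a set of measure $O(\epsilon r^{\alpha_i-1})$. All assertions follow. ∎

We introduce the forms
$$[h,h']_i:=m_i\nabla Sh(x_i)^\top G_i\nabla Sh'(x_i),\qquad\|h\|_*^2:=a(h,h)+\sum_i[h,h]_i.$$
The norm $\|\cdot\|_*$ is equivalent to that of $L^2(\Gamma)$. An iterate is measured by
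$$E:=\|u-\bar u\|_*+\epsilon_*\|q-\bar q\|_\infty,\qquad\kappa_i(u,\gamma):=\gamma c_i\,r_i(u)_+^{\alpha_i}/m_i,$$
where $\epsilon_*>0$ is fixed in the next proof. By (15), $\kappa_i$ is asymptotically the ratio of the penalty mass near $x_i$ to $m_i$.

**Lemma 8** *There are $\epsilon_*,C_0>0$ with the following property. Let $(u^-,q^-,\theta^-)$ be a triple with error $E^-$ such that*
$$\|\theta^-\|_\infty\le2\sqrt{\eta/\gamma},\qquad0.99\le\kappa_i:=\kappa_i(u^-,\gamma)\le2.75\quad\text{for all }i.$$
*Let $(u,q,\theta)$ result from (11) on the sets generated by this triple. If $\gamma^{-1}+E^-$ is sufficiently small, then*
$$E\le0.7E^-+C_0\eta.\tag{16}$$
*If in addition $E^-\le M\eta$ and $\gamma$ is sufficiently large in terms of $M$, then*
$$\|\theta\|_\infty\le\sqrt{\eta/\gamma},\qquad0.99\le\kappa_i(u,\gamma)\le1.375\quad\text{for all }i.\tag{17}$$

*Proof.* The symbol $o$ refers to $\gamma^{-1}+E^-\to0$. Put $e=u-\bar u$, $e^-=u^--\bar u$, $f=S(e-e^-)$, $r_i=r_i(u^-)$ and $x_i^*=x_i(u^-)$. The hypotheses give
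$$c\gamma^{-1/2}\le r_i\le C\eta,\qquad\eta=o(\sqrt{r_i}),\qquad\|\theta^-\|_\infty\le C\eta\sqrt{r_i}=o(r_i).$$
Hence $\mathcal A$ is the union of sets $A_i\subset B_i$ to which Lemma 7 applies, and $c\le\gamma r_i|A_i|\le C$. Let $\tilde m_i=\int_{A_i}\mu$ and
$$\Delta:=\|e\|+|\tilde m-m|+E^-+\eta.$$

*Step 1: size of the multiplier.* On $A_i$, (12) and Taylor's formula give
$$\mu=\gamma\big(w_{u^-}-f(x_i^*)-\nabla f(x_i^*)\cdot(x-x_i^*)+O(r_i\Delta+\vartheta)\big).\tag{18}$$
Integrating over $A_i$ and dividing by $\gamma|A_i|$, we find
$$f(x_i^*)=\frac{r_i}{\alpha_i}\Big(1-\frac1{\kappa_i}\Big)+o(r_i)+O(\sqrt{r_i}\,\Delta+\vartheta).\tag{19}$$
So $|\mu|\le C\gamma(r_i+\sqrt{r_i}\Delta+\vartheta)$ on $A_i$, and thus $\|\mu\|\le C\sqrt\gamma(\sqrt\eta+\Delta+\gamma^{1/4}\vartheta)$. We insert this into (14) and absorb the last term. Since $\gamma^{-1/4}\le\sqrt\eta$, we obtain
$$\vartheta=o(\gamma^{-1/2})(\sqrt\eta+\Delta),\qquad\vartheta/\sqrt{r_i}=o(\Delta).\tag{20}$$
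In particular,
$$|f(x_i^*)|+r_i\|\mu\|_{L^1(A_i)}\le C(r_i+\sqrt{r_i}\,\Delta)\le C\eta+o(\Delta).\tag{21}$$
By (9), $Se^-(x_i)=-r_i+o(\Delta)$ and $f(x_i)=f(x_i^*)+o(\Delta)$. Hence
$$|Se(x_i)|\le C\eta+o(\Delta).\tag{22}$$

*Step 2: the error equation.* We multiply (18) by $x-x_i^*$ and integrate, using Lemma 7. The first term contributes $O(\eta)$. The second contributes $O(\eta|f(x_i^*)|/r_i)$, which is $O(\eta)+o(\Delta)$ by (21) and $\eta=o(\sqrt{r_i})$. The remainder contributes $o(\Delta)$ by (20). Therefore
$$\int_{A_i}\mu\,(x-x_i^*)=-\kappa_im_iG_i\nabla f(x_i)+O(\eta)+o(\Delta).$$
Let $\mathcal R(h)$ stand for terms bounded by $(C\eta+o(\Delta))\|h\|_{L^1(\Gamma)}$. We expand $Sh$ around $x_i^*$ and use (1), (21) and the formula for $x_i^*$ in (9). This gives
$$\int_{A_i}\mu\,Sh=\tilde m_iSh(x_i)-[e^-,h]_i-\kappa_i[e-e^-,h]_i+\mathcal R(h).$$
Now $\nu q=S^*(y_d+\mu-Su-\rho Rz)$. Subtracting (3), we obtain for all $h\in L^2(\Gamma)$
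$$\nu(q-\bar q,h)+(Se,Sh)+\sum_i\big([e,h]_i+(\kappa_i-1)[e-e^-,h]_i\big)=\sum_i(\tilde m_i-m_i)Sh(x_i)+\mathcal R(h).\tag{23}$$

*Step 3: the control bounds.* Write $e=b+1_{\mathcal I}(q-\bar q)$. Then $b$ equals $u_a-\bar u$, $u_b-\bar u$ and $\bar q-\bar u$ on $\mathcal A_-$, $\mathcal A_+$ and $\mathcal I$, respectively. Let $t=\|q^--\bar q\|_\infty$. By (13), $|b|\le t$, and $b$ vanishes outside $\{0<\operatorname{dist}(\bar q,\{u_a,u_b\})\le t\}$. The measure of this set tends to zero with $t$. Hence $\|b\|=o(E^-)$.

The set $\Gamma_0$ of Lemma 3 for $\bar u$ lies in $\mathcal I$, and $q-\bar q=e$ there. We test (23) with $h_i\in L^2(\Gamma_0)$ such that $Sh_i(x_j)=\delta_{ij}$, which bounds $\tilde m-m$. Then we take the supremum in (23) over $\|h\|_{L^1(\Gamma)}\le1$. This yields
$$|\tilde m-m|+\|q-\bar q\|_\infty\le C_1(\|e\|_*+\|e^-\|_*+\eta)+o(E^-),\tag{24}$$
where $C_1$ does not depend on $\epsilon_*$. We fix $\epsilon_*=0.01/C_1$. From (24) we also get $\Delta\le C(\|e\|_*+E^-+\eta)$.

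*Step 4: contraction.* We test (23) with $h=e-b$, for which $(q-\bar q,h)=\|e-b\|^2$. With (22) this gives
$$\|e\|_*^2+\sum_i(\kappa_i-1)[e-e^-,e]_i\le C\eta\Delta+o(\Delta^2).$$
We have $-0.01\le\kappa_i-1\le1.75$ and
$$-\tfrac14[e^-,e^-]_i\le[e-e^-,e]_i\le2[e,e]_i+\tfrac14[e^-,e^-]_i.$$
It follows that $0.98\|e\|_*^2\le\frac7{16}\|e^-\|_*^2+C\eta\Delta+o(\Delta^2)$, and so
$$\|e\|_*\le0.67\|e^-\|_*+C\sqrt{\eta\Delta}+o(\Delta).$$
Young's inequality and the bound for $\Delta$ give $\|e\|_*\le0.68E^-+C\eta$. Then (24) gives $\epsilon_*\|q-\bar q\|_\infty\le0.02E^-+C\eta$. This proves (16).

*Step 5: the new violation.* Let $E^-\le M\eta$. Then $\Delta=O(\eta)$, and (20) gives $\vartheta=o(\sqrt{\eta/\gamma})$. This is the first part of (17). Since $w_u=w_{u^-}-f$, the first line of (9) implies $r_i(u)=r_i-f(x_i^*)+O(\eta^2)$. With (19) and $\eta^2=o(r_i)$ we arrive at
$$\kappa_i(u,\gamma)=\kappa_i\Big(1-\frac1{\alpha_i}+\frac1{\alpha_i\kappa_i}\Big)^{\alpha_i}+o(1).$$
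The main term is at least $1$ by the inequality of arithmetic and geometric means. It is nondecreasing in $\alpha_i$, hence at most $(2\kappa_i+1)^3/(27\kappa_i^2)$. This convex function of $\kappa_i$ is below $1.35$ at both ends of $[0.99,2.75]$. So (17) holds. ∎

It remains to check the starting point.

**Lemma 9** *For sufficiently large $\gamma$, the solution of $(\mathrm P_\varepsilon)$ satisfies (17) and $E\le4C_0\eta$.*

*Proof.* Since $\xi+\phi R$ is invertible, $(\mathrm P_\varepsilon)$ has a multiplier in $L^2$. Its optimality system (Krumbiegel and Rösch, 2008, Section 2) states that the solution satisfies (11) on the sets that it generates itself. Thus $u=\Pi_{[u_a,u_b]}(q)$ and $\mu=\gamma(w_u+\theta)_+$ on $K$.

Comparison with the feasible pair $(\bar u,0)$ gives $\|y\|^2+\gamma\|z\|^2\le C$. From $(1+\rho R)\mu=\gamma z+\rho R(y-y_d)$ we get $\|\mu\|\le C\sqrt\gamma$. So $\vartheta\le C\gamma^{-1/2}$ by (14). On the support of $\mu$ we have $S\hat u-Su\ge\tau-\vartheta$. Testing with $\hat u$ as in Lemma 3 therefore gives $\|\mu\|_{L^1}\le C$.

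As $\gamma\to\infty$, the functions $q$ stay in a compact subset of $C(\Gamma)$. Every accumulation point of $(u,q,\mu)$ satisfies (3) with $F=K$. Indeed, feasibility follows from $\|(w_u+\theta)_+\|_{L^1(K)}\le C/\gamma$, and complementarity from $\operatorname{supp}\mu\subset\{w_u\ge-\vartheta\}$. By uniqueness, $E\to0$ and $\int_{B_i}\mu\to m_i$.

The set $\mathcal A$ shrinks to $\mathcal C(y_d)$, so (14) now gives $\vartheta=o(\gamma^{-1/2})=o(\gamma^{-1/\alpha_i})$. Using (15) with $t=\pm\vartheta$, we conclude that $\kappa_i(u,\gamma)\to1$. Then $\|\mu\|^2\le\|\mu\|_\infty\|\mu\|_{L^1}\le C\gamma\eta$, and (14) yields $\vartheta=o(\sqrt{\eta/\gamma})$. This proves (17). Finally, Lemma 8 applies with identical old and new triples and gives $0.3E\le C_0\eta$. ∎

### 4.2. Convergence

**Theorem 3** *Let Assumptions 1 and 3 hold, let $y_d$ be nondegenerate with nonempty active set, and let $\bar\rho\ge0$. There are $\gamma_*,c,C>0$ with the following property. If the parameters satisfy $\phi(\varepsilon_k)\le\bar\rho\,\xi(\varepsilon_k)$, and $\gamma_k=\psi(\varepsilon_k)/\xi(\varepsilon_k)^2$ satisfies*
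$$\gamma_0\ge\gamma_*,\qquad\gamma_k\le\gamma_{k+1}\le2\gamma_k,$$
*then all iterates of the algorithm fulfill*
$$c\,\gamma_k^{-1/\alpha}\le\|u_k-\bar u\|_{L^2(\Gamma)}\le C\gamma_k^{-1/\alpha}.$$
*In particular, for $\gamma_k=2^k\gamma_0$, an accuracy $\mathrm{tol}\in(0,1)$ is reached after at most $\alpha\log_2(1/\mathrm{tol})+C$ solutions of (11), in addition to the initial solve.*

*Proof.* Let $\eta_k=\gamma_k^{-1/\alpha}$. We show by induction that the $k$-th iterate satisfies $E_k\le100C_0\eta_k$ and (17) with $\gamma=\gamma_k$. For $k=0$ this is Lemma 9.

In passing to $\gamma_{k+1}$, each $\kappa_i$ is multiplied by a factor in $[1,2]$, and $\eta_k\le\sqrt2\,\eta_{k+1}$. So for large $\gamma_*$, all hypotheses of Lemma 8 hold with $M=100\sqrt2\,C_0$. We obtain (17) for the new iterate, and
$$E_{k+1}\le(70\sqrt2+1)C_0\eta_{k+1}\le100C_0\eta_{k+1}.$$
This proves the upper bound. For the lower bound choose $i$ with $\alpha_i=\alpha$. By (17) and $\bar w\le0$,
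$$c\eta_k\le r_i(u_k)\le\|S(u_k-\bar u)\|_{C(K)}\le C\|u_k-\bar u\|.\qquad∎$$

We close with some comments on the scope of Theorem 3. The case $k=0$ shows that the exact regularized solutions obey the same two-sided estimate. So solving each subproblem exactly would not improve the order. No strict complementarity is required for the control bounds, and by Theorem 2 nondegeneracy is generic.

The threshold $\gamma_*$ depends on the data and has not been quantified. The cost of the initial solve is independent of $\mathrm{tol}$ and has not been estimated. Discretization is not considered. Finally, test problems constructed from a multiplier in $L^\infty$, such as that of Krumbiegel and Rösch (2008), have infinite active sets. They are not covered by Theorem 3, and Theorem 1 shows that this situation is exceptional for (P).

## References

BAL, G. and COURDURIER, M. (2013) Boundary control of elliptic solutions to enforce local constraints. *J. Differential Equations* **255**, 1357–1381.

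BOGACHEV, V.I. (1998) *Gaussian Measures.* American Mathematical Society, Providence.

CASAS, E. (1993) Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.* **31**, 993–1006.

CASAS, E., MATEOS, M. and VEXLER, B. (2014) New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.* **20**, 803–822.

DRUSVYATSKIY, D. and LEWIS, A.S. (2011) Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* **139**, 2519–2527.

GRISVARD, P. (1985) *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston.

HINTERMÜLLER, M., ITO, K. and KUNISCH, K. (2003) The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13**, 865–888.

HINTERMÜLLER, M. and KUNISCH, K. (2006) Feasible and noninterior path-following in constrained minimization with low multiplier regularity. *SIAM J. Control Optim.* **45**, 1198–1221.

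HINTERMÜLLER, M., SCHIELA, A. and WOLLNER, W. (2014) The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM J. Optim.* **24**, 108–126.

JIANG, H. (2026) Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

JONGEN, H.TH. and ZWIER, G. (1985) On regular semi-infinite optimization. In: *Infinite Programming.* Springer, Berlin, 53–64.

KRUMBIEGEL, K. and RÖSCH, A. (2008) On the regularization error of state constrained Neumann control problems. *Control and Cybernetics* **37**(2).

MERINO, P., NEITZEL, I. and TRÖLTZSCH, F. (2010) Error estimates for the finite element discretization of semi-infinite elliptic optimal control problems. *Discuss. Math. Differ. Incl. Control Optim.* **30**, 221–236.

PAPADOPOULOS, I.P.A. and HINTERMÜLLER, M. (2026) Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.

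POLYANSKIY, Y. and WU, Y. (2020) Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

SCHNEIDER, R. (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, Cambridge.
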